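# How Far Prediction Persistence Can Extend: A Sharp Threshold over All Designs for Spectral Algorithms in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the input distribution can improve under-regularized kernel regression when $n\asymp d^\gamma$. For uniform inputs on the sphere, Lu, Lin, Xia and Huang showed that the minimax rate persists up to interpolation exactly when the source smoothness $s$ is at most $\Gamma(\gamma)$, a discontinuous threshold that vanishes at the integers. We determine how far this threshold can be raised. For a fixed inner product kernel whose Taylor coefficients are positive and eventually decrease geometrically, the smallest variance of interpolation over all input distributions has order $d^{-\zeta^\sharp(\gamma)}$, where
$$\zeta^\sharp(\gamma)=\max_{\ell=0,1,2,\dots}\min\Big\{\frac{\gamma}{2\ell+1},\ \ell+1-\gamma\Big\}.$$
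Persistence holds for some distribution if and only if $s\le\zeta^\sharp/(\gamma-\zeta^\sharp)$, and an explicit mixture of spheres attains this limit. The lower bound covers the whole regularization path and is sharp up to constants at every polynomial scale. Its main ingredient is an approximate, dimension-free form of Macaulay's theorem on the growth of Hilbert functions.

## 1 Introduction

In kernel regression one observes $n$ independent pairs $(x_i,y_i)$, with $x_i\sim\rho$ and $y_i=f_\star(x_i)+\epsilon_i$, and judges an estimator by its squared $L^2(\rho)$ distance from $f_\star$. Spectral algorithms, such as kernel ridge regression (KRR) and kernel gradient flow, produce a path of estimators $\hat f_\lambda$ that ends at $\lambda=0$ in the minimum-norm interpolant. The usual benchmark is the minimax risk over a ball of the interpolation space $[\mathcal H]^s$.

In fixed dimension, the end of the path is inconsistent for many standard kernels. When $n\asymp d^\gamma$ it can be optimal. Take an inner product kernel and let $\rho$ be uniform on $\mathbb S^{d-1}$. Zhang, Lu and Lin (2024) showed that the interpolant has variance of order $d^{-\operatorname{dist}(\gamma,\mathbb Z)}$. They also showed that it is minimax rate-optimal exactly when $s\le\Gamma(\gamma)$, where, for integer $\ell$,
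$$
\Gamma(\gamma)=\begin{cases}\infty,&\gamma\le 1/2,\\ (\gamma-\ell)/\ell,&\gamma\in[\ell,\ell+\tfrac12],\ \ell\ge1,\\ (\ell+1-\gamma)/(\ell+1),&\gamma\in(\ell+\tfrac12,\ell+1),\ \ell\ge0.\end{cases}
$$
Lu et al. (2026) found the entire learning curve. They proved that the same threshold governs *prediction persistence*, meaning that the minimax rate is kept from an optimal $\lambda$ down to $\lambda=0$. They obtained this threshold again for KRR on general domains, for noninteger $\gamma$, under spectral scaling, hypercontractivity and diagonal concentration conditions.

Each of these results requires a spectrum like that of the sphere. They therefore do not tell us which features of $\Gamma$ come from the kernel method and which come from the design.

> *If the input distribution may be arbitrary, for which smoothness can optimal prediction persist up to interpolation?*

The answer is given by
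$$
\zeta^\sharp(\gamma)=\max_{\ell=0,1,2,\dots}\min\Big\{\frac{\gamma}{2\ell+1},\ \ell+1-\gamma\Big\},\qquad 
\Gamma^\sharp(\gamma)=\frac{\zeta^\sharp(\gamma)}{\gamma-\zeta^\sharp(\gamma)}\in(0,\infty].\tag{1}
$$
We prove the following.

- **A sharp variance bound for every design.** Theorem 3.1 shows that a spectral algorithm with $d^u$ degrees of freedom has variance at least of order $d^{u-\zeta^\sharp(u)}/n$. Proposition 3.2 shows that this order is attained for every $0<u\le\gamma$.
- **The limit of persistence.** Theorem 3.3 constructs a design on which persistence holds for all $s\le\Gamma^\sharp(\gamma)$. For $s>\Gamma^\sharp(\gamma)$, interpolation misses the minimax rate by a power of $d$ on every design whose sample points are distinct.
- **An inequality for tensor powers.** Theorem 4.2 shows that if $x^{\otimes\ell}$ is close to a subspace of dimension $h$, then $x^{\otimes(\ell+1)}$ is comparably close to one of dimension $O(h^{1+1/\ell})$. The constants depend only on $\ell$.

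Section 2 fixes the setting and Section 3 states the main results. Section 4 presents the spectral statements behind them and shows that the condition on the kernel cannot simply be dropped. The proofs are in the appendices.

### 1.1 Literature review

Liang, Rakhlin and Zhai (2020) proved the upper bound $d^\ell/n+n/d^{\ell+1}$ on the variance of interpolation for inputs with i.i.d. coordinates. They noted that it has valleys of height $n^{-1/(2\ell+1)}$. Theorem 3.1 shows that no input distribution goes below these valleys. The spherical analysis of Zhang et al. (2024) and Lu et al. (2026), which is the closest earlier work, builds on the kernel matrix estimates of Ghorbani et al. (2021). We use those estimates for our constructions only.

Beyond the sphere, risk estimates are available for products of spheres (Ghorbani et al., 2020), hypercontractive eigenspaces (Mei et al., 2022), product kernels (Zhou et al., 2026) and Gaussian inputs with power-law covariance (Rizzi et al., 2026). These papers analyze particular families of designs, whereas we optimize over all of them.

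The fixed-dimensional lower bounds of Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) concern Sobolev-type kernels and regular densities. Holzmüller (2021) gave a nearly distribution-free bound in terms of a finite number of features, and observed that no positive bound can hold for all kernels. Bartlett et al. (2020) showed that small variance requires a low-dimensional spectral head followed by a tail of large effective rank. Their lower bound assumes independent feature coordinates. Proposition 4.1 obtains a conclusion of this kind for arbitrary features, after a change of measure.

Theorem 4.2 is modeled on the theorem of Macaulay (1927), which concerns exact dimensions. Its proof adapts to operators the split into high and low degrees used for inequalities of Kruskal–Katona type; see, e.g., Keevash (2008).

### 1.2 Notations

We write $O_{d,\mathbb P}$, $\Omega_{d,\mathbb P}$ and $\Theta_{d,\mathbb P}$ for orders in probability as $d\to\infty$, and $\preceq$ for the positive semidefinite order. The closed unit ball of $\mathbb R^d$ is $\mathbb B^d$, and $d\ge2$ throughout. Given a finite measure $\mu$, we identify a kernel $B$ with its integral operator on $L^2(\mu)$. If its eigenvalues are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, we put
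$$\operatorname{tail}_B(h)=\sum_{j>h}\lambda_j(B),\qquad h\in[0,\infty).$$

## 2 Problem setting for arbitrary designs

A *design* is a probability measure $\rho$ on $\mathbb B^d$. The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from $\rho$. Given $X$, the noises are independent with mean zero and fixed variance $\sigma^2>0$. Asymptotic statements use the following scaling.

**Assumption 1.** For fixed $\gamma,c_1,c_2>0$, we have $c_1d^\gamma\le n\le c_2d^\gamma$.

### 2.1 Inner product kernels

**Assumption 2.** The kernel is $\mathscr K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{k\ge0}a_kt^k$ does not depend on $d$, every $a_k$ is positive, and $\limsup_k a_{k+1}/a_k<1$.

On the sphere this covers Gaussian and inverse multiquadric kernels of any fixed bandwidth. It also covers the random feature kernel $e^{1+t}$ of Lu et al. (2026). We write $\mathcal H$ for the reproducing kernel Hilbert space and $K=\mathscr K(X,X)$.

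A sequence of designs is *admissible* if $x_1,\dots,x_n$ are distinct with probability tending to one. Atomless designs are admissible, and so is the uniform distribution on the scaled hypercube. Noisy responses can in general be interpolated only at distinct points. Conversely, $K$ is invertible at distinct points, because $\alpha^\top K\alpha=0$ forces $\sum_i\alpha_ip(x_i)=0$ for every polynomial $p$.

### 2.2 The interpolation space

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\mathscr K$ on $L^2(\rho)$ with $\lambda_j>0$. For fixed $s,R>0$, the source ball and its minimax risk are
$$
\mathcal B_s(\rho)=\Big\{\sum_jf_j\phi_j:\ \sum_j\lambda_j^{-s}f_j^2\le R\Big\},\qquad 
\mathfrak M_s(\rho)=\inf_{\hat f}\sup\mathbb E\|\hat f-f_\star\|_{L^2(\rho)}^2 .
$$
The supremum is over $f_\star\in\mathcal B_s(\rho)$ and over the noise distributions above. As in Section 4 of Lu et al. (2026), the benchmark refers to the given design.

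### 2.3 Spectral algorithms

A filter family $\{\varphi_\lambda\}_{\lambda\in\Lambda}$, with $\Lambda\subset(0,1]$, defines $\hat f_\lambda=n^{-1}\mathscr K(\cdot,X)\varphi_\lambda(K/n)Y$. We set $\hat f_0=\mathscr K(\cdot,X)K^\dagger Y$.

**Assumption 3.** There are constants $0<C_1\le1\le C_2$ and $C_3$ such that, for $\lambda\in\Lambda$ and $0<z\le\Phi(1)$,
$$
\frac{C_1}{z+\lambda}\le\varphi_\lambda(z)\le\frac{C_2}{z+\lambda},\qquad 0\le 1-z\varphi_\lambda(z)\le\frac{C_3\lambda}z .
$$

Every filter in Definition 2.2 of Lu et al. (2026) satisfies this assumption, including KRR, iterated ridge, gradient flow and gradient descent. The conditional excess risk is
$$\mathcal R(\lambda;X)=\mathbb E_{\epsilon\mid X}\|\hat f_\lambda-f_\star\|^2_{L^2(\rho)}=\operatorname{var}(\hat f_\lambda)+\operatorname{bias}^2(\hat f_\lambda).$$

The scale of $\lambda$ at which interpolation begins depends on the design. We therefore measure the position on the path by the degrees of freedom, and we also record the variance of KRR at unit noise level:
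$$
\operatorname{df}(\lambda)=\operatorname{tr}\big[K(K+n\lambda I)^{\dagger}\big],\qquad 
V(\lambda)=\int\|(K+n\lambda I)^{\dagger}\mathscr K(X,x)\|^2\,d\rho(x).
$$
The vector $\mathscr K(X,x)$ lies in the range of $K$. Diagonalizing $K$ thus shows that both functions are non-increasing on $[0,\infty)$, and that
$$
C_1^2\sigma^2V(\lambda)\le\operatorname{var}(\hat f_\lambda)\le C_2^2\sigma^2V(\lambda),\qquad\lambda\in\Lambda\cup\{0\}.\tag{2}
$$

## 3 Main results

Define
$$F_d(m)=\min_{\ell=0,1,2,\dots}\max\Big\{m^{2\ell/(2\ell+1)},\ \frac{m^2}{d^{\ell+1}}\Big\},\qquad\text{so that}\qquad F_d(d^u)=d^{u-\zeta^\sharp(u)}.$$

**Theorem 3.1.** *Suppose Assumptions 2 and 3 hold. Fix an integer $L\ge1$ and $\delta\in(0,1)$. There are $c,m_0>0$, depending only on $\Phi,C_1,L,\delta$, with the following property. For all $d$ and $n$, every design $\rho$, and every $m$ with $m_0\le m\le\min\{n,d^L\}$, with probability at least $1-\delta$,*
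$$
\operatorname{var}(\hat f_\lambda)\ge c\,\frac{\sigma^2}{n}F_d(m)\qquad\text{for all }\lambda\in\Lambda\cup\{0\}\text{ with }\operatorname{df}(\lambda)\ge m .
$$

The design may have atoms, clusters or structure at many scales. The bound is attained along the whole path.

**Proposition 3.2.** *Suppose Assumptions 1–3 hold, and let $0<u\le\gamma$ and $\lambda\asymp d^{-u}$. The uniform distribution on a suitable great subsphere of $\mathbb S^{d-1}$ satisfies*
$$\operatorname{df}(\lambda)=\Theta_{d,\mathbb P}(d^u),\qquad\operatorname{var}(\hat f_\lambda)=\Theta_{d,\mathbb P}\big(d^{u-\gamma-\zeta^\sharp(u)}\big).$$

**Remark.** Let $S_\lambda$ be the matrix that maps $Y$ to the fitted values. The training error, averaged over the noise, is at least
$$n^{-1}\sigma^2\operatorname{tr}(I-S_\lambda)^2\ge\sigma^2\{1-2C_2\operatorname{df}(\lambda)/n\}.$$
If it is below $\sigma^2$ by a fixed fraction, then $\operatorname{df}(\lambda)\asymp n$. Such a fit obeys the same lower bound $d^{-\zeta^\sharp(\gamma)}$ as exact interpolation.

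### 3.1 The limit of prediction persistence

Write $\zeta=\zeta^\sharp(\gamma)$ and let $\ell$ attain the maximum in (1). Put
$$
q=\big\lfloor\tfrac12d^{(\gamma+\zeta)/(\ell+1)}\big\rfloor,\qquad b=\big\lfloor d^{(\gamma-(2\ell+1)\zeta)/(\ell+1)}\big\rfloor .
$$
The two terms in (1) give $b\ge1$ and $q\le d/2$, respectively, and $\zeta>0$ gives $b=o(q)$. For large $d$, let $\rho_d^\sharp$ be the law of
$$
x=2^{-1/2}(e_J,z,0)\in\mathbb R^b\times\mathbb R^q\times\mathbb R^{d-b-q},\tag{3}
$$
where $J$ is uniform on $\{1,\dots,b\}$ and $z$ is independent and uniform on $\mathbb S^{q-1}$. This is an atomless design on $\mathbb S^{d-1}$. It does not depend on $s$, the kernel or the filter.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold.*

*(i) For every admissible sequence $(\rho_d)$, we have $\operatorname{var}(\hat f_0)=\Omega_{d,\mathbb P}(d^{-\zeta})$. If $s>\Gamma^\sharp(\gamma)$, there is $\varepsilon=\varepsilon(s,\gamma)>0$ such that, with probability tending to one,*
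$$\mathcal R(\lambda;X)\ge d^{\varepsilon}\,\mathfrak M_s(\rho_d)$$
*for every target and every $\lambda$ with $\operatorname{df}(\lambda)\ge d^{\gamma-\varepsilon}$. This includes $\lambda=0$.*

*(ii) Under $\rho_d^\sharp$, we have $\operatorname{var}(\hat f_0)=\Theta_{d,\mathbb P}(d^{-\zeta})$. If $0<s\le\Gamma^\sharp(\gamma)$, then*
$$\mathfrak M_s(\rho_d^\sharp)\asymp d^{-\zeta}+d^{-s(\gamma+\zeta)},$$
*and every target sequence in $\mathcal B_s(\rho^\sharp_d)$ satisfies*
$$
\sup_{0\le\lambda\le d^{-\gamma+\zeta/2}}\mathcal R(\lambda;X)=O_{d,\mathbb P}\big(\mathfrak M_s(\rho_d^\sharp)\big).
$$

Thus persistence is possible on some admissible design if and only if $s\le\Gamma^\sharp(\gamma)$.

### 3.2 Comparison with the uniform design

For $\gamma\le1/2$ we have $\zeta^\sharp=\gamma$ and $\Gamma^\sharp=\infty$. For $\gamma\in(k+\frac12,k+\frac32]$ with $k=0,1,\dots$,
$$
\zeta^\sharp(\gamma)=\max\Big\{k+1-\gamma,\ \frac{\gamma}{2k+3}\Big\},\qquad
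\Gamma^\sharp(\gamma)=\max\Big\{\frac{k+1-\gamma}{2\gamma-k-1},\ \frac1{2k+2}\Big\}.
$$
On $(1/2,\infty)$ the function $\Gamma^\sharp$ is positive, continuous and non-increasing. It equals $\Gamma$ at the half-integers and is strictly larger elsewhere. So the threshold of Lu et al. (2026) cannot be improved at a half-integer, while its zeros and jumps are caused by the design.

| $\gamma$ | 0.6 | 0.75 | 1 | 1.25 | 1.5 | 1.6 | 2 | 2.5 |
|---|---|---|---|---|---|---|---|---|
| Variance exponent, uniform design | 2/5 | 1/4 | 0 | 1/4 | 1/2 | 2/5 | 0 | 1/2 |
| Best variance exponent $\zeta^\sharp$ | 2/5 | 1/4 | 1/3 | 5/12 | 1/2 | 2/5 | 2/5 | 1/2 |
| Threshold $\Gamma$, uniform design | 2/5 | 1/4 | 0 | 1/4 | 1/2 | 1/5 | 0 | 1/4 |
| Best threshold $\Gamma^\sharp$ | 2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/3 | 1/4 | 1/4 |

For example, when $n\asymp d$ the best possible variance of interpolation has order $n^{-1/3}$. In the well-specified case $s=1$, persistence is possible exactly when $\gamma\le2/3$, compared with $\gamma\le1/2$ for the uniform design.

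The gain has two sources. Where $\Gamma^\sharp$ is flat, $b=1$ and (3) is a single sphere whose dimension places $n$ in a valley of the variance curve. Where $\Gamma^\sharp$ is strictly decreasing, the uniform design already has the smallest variance order. There the $b$ clusters add a spectral block that every estimator must learn, which raises the minimax risk without changing the order of the interpolation variance.

## 4 Spectral gaps on general domains

Theorem 3.1 follows from two opposing facts. The first says that if the variance is small relative to the degrees of freedom, then, after a change of measure, the eigenvalue tail is almost constant over a long range.

**Proposition 4.1.** *Let $\mathscr K$ be any bounded continuous positive semidefinite kernel on $\mathbb B^d$, and let $\rho$ be any design. Fix $n\ge2$, $\lambda>0$ and $\kappa\ge1$, and put $h=320\kappa\{1+nV(\lambda)\}$. With probability at least $1-5/\kappa$, there are a finite measure $\mu\ll\rho$ and a number $D\ge0$ such that, on $L^2(\mu)$:*

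- *(a) $\operatorname{tail}_{\mathscr K}(H)\ge D-\sqrt{hH}$ for all $H\ge0$;*
- *(b) $\operatorname{tail}_{\mathscr K}(h)\le D+h$;*
- *(c) $\operatorname{df}(\lambda)\le4\kappa(D+h)$.*

When $h\ll\operatorname{df}(\lambda)$, the tail therefore stays close to $D$ from index $h$ up to a small multiple of $\operatorname{df}(\lambda)^2/h$.

The second fact limits the length of such a range for an inner product kernel, whatever the measure. It rests on the following inequality.

**Theorem 4.2.** *Let $\mu$ be a finite measure. Let $g$ be a bounded measurable map into a separable Hilbert space $\mathcal F$, and let $z$ be a measurable map into the unit ball of a finite-dimensional Euclidean space $\mathcal E$. Put $B_k(x,x')=\langle g(x),g(x')\rangle\langle z(x),z(x')\rangle^k$. For every integer $\ell\ge1$ and every $h\ge1$,*
$$
\operatorname{tail}_{B_{\ell+1}}\big(8\ell^2h^{1+1/\ell}\big)\le4(\ell+1)^2\operatorname{tail}_{B_\ell}(h).
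$$

The exponent $1+1/\ell$ is optimal, since $\langle x,x'\rangle^k$ has rank of order $d^k$ on the sphere. It matters that the error is relative: the tails may be arbitrarily small, for instance when the design lies in a tiny cap. Define
$$
G_L(h)=\max\Big\{d,\ \ \max_{1\le\ell<L}\min\{d^{\ell+1},h^{1+1/\ell}\},\ \ h^{1+1/L}\Big\}.
$$

**Proposition 4.3.** *Under Assumption 2, for every integer $L\ge1$ there is $\varepsilon_0=\varepsilon_0(\Phi,L)\in(0,1)$ such that, for every $d$, every finite measure on $\mathbb B^d$ and every $h\ge1$,*
$$
\operatorname{tail}_{\mathscr K}\big(9L^2G_L(h)\big)\le(1-\varepsilon_0)\operatorname{tail}_{\mathscr K}(h).
$$

Together, the two propositions give $\operatorname{df}(\lambda)^2\lesssim h\,G_L(h)$. This explains the two terms in (1). The term $\ell+1-\gamma$ comes from counting tensors of order $\ell+1$, and the term $\gamma/(2\ell+1)$ comes from Theorem 4.2.

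For the uniform design, Lu et al. (2026) need no condition on the ratios $a_{k+1}/a_k$. For arbitrary designs, some regularity of the coefficients is necessary.

**Proposition 4.4.** *There are an entire function $\Phi$ with positive Taylor coefficients and sample sizes $n_i\to\infty$ such that, under the uniform distribution on a great circle, $\operatorname{var}(\hat f_0)\le\sigma^2(\log n_i)/n_i$ with probability tending to one.*

With $d=\lceil n_i^{1/\gamma}\rceil$, this violates the bound $d^{-\zeta^\sharp(\gamma)}$ for every $\gamma>1/2$. The example iterates the spiky-smooth construction of Haas et al. (2023).

## 5 Conclusion

For the kernels of Assumption 2, changing the design can raise the persistence threshold from $\Gamma(\gamma)$ to $\Gamma^\sharp(\gamma)$ and no further. The obstruction is algebraic: consecutive tensor powers of the input cannot differ too much in effective dimension. We have not determined the smallest possible gap to the minimax rate when $s>\Gamma^\sharp(\gamma)$. Kernels with polynomially decaying coefficients, such as the Laplace kernel, also fall outside our results.

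## References

- Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Mathematical Geology* 15.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2020). When do neural networks outperform kernel methods? *NeurIPS*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
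- Holzmüller, D. (2021). On the universality of the double descent peak in ridgeless regression. *ICLR*.
- Keevash, P. (2008). Shadows and intersections: stability and new proofs. *Advances in Mathematics* 218.
- Liang, T., Rakhlin, A. and Zhai, X. (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- Lu, W., Lin, Q., Xia, Y. and Huang, D. (2026). Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.
- Macaulay, F. S. (1927). Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society* 26.
- Mei, S., Misiakiewicz, T. and Montanari, A. (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis* 59.
- Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
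- Rizzi, L., Wortsman Zurich, A. and Loureiro, B. (2026). Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Zhang, H., Lu, W. and Lin, Q. (2024). The phase diagram of kernel interpolation in large dimensions. arXiv:2404.12597.
- Zhou, Y., Li, Y., Cheng, Y. and Lin, Q. (2026). Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524.

# Appendix

Appendix A collects standard tools. Appendices B and C prove Proposition 4.1, Theorem 4.2 and Proposition 4.3. Appendix D combines them into the variance bound. Appendix E proves Theorem 3.3, and Appendix F proves Proposition 4.4.

## A Auxiliary results

If $B(x,x')=\langle\psi(x),\psi(x')\rangle$ with $\psi$ bounded, Ky Fan's principle gives
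$$
\operatorname{tail}_B(h)=\min_{\dim W\le h}\int\operatorname{dist}(\psi(x),W)^2\,d\mu(x)=\min_Q\operatorname{tr}(QBQ),\tag{4}
$$
where $Q$ ranges over the orthogonal projections of $L^2(\mu)$ with $\dim\ker Q\le h$. The tail is monotone in $B$ and does not increase under compression. By Cauchy–Schwarz,
$$\operatorname{tail}_B(H)\ge\operatorname{tr}B-\sqrt H\,\|B\|_{\rm HS}.\tag{5}$$

The next lemma restates Proposition 2.1, Lemma G.1 and Theorem D.1 of Lu et al. (2026). Part (b) goes back to Proposition 3 of Ghorbani et al. (2021).

**Lemma A.1.** *Consider an inner product kernel given by a fixed $C^\infty$ function on $[-1,1]$ that is a power series with positive summable coefficients. Let the inputs be uniform on $\mathbb S^{q-1}$, with $n\asymp q^{\gamma'}$, $\gamma'>0$ and $\ell'=\lfloor\gamma'\rfloor$. Let $\mu_k$ be the eigenvalue on the space $\mathcal Y_k$ of spherical harmonics of degree $k$. As $q\to\infty$:*

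- *(a) For $k\le\ell'+1$, we have $\mu_k\asymp q^{-k}$ and $\dim\mathcal Y_k\asymp q^k$. Also $\sup_{k>\ell'}\mu_k=O(q^{-\ell'-1})$.*
- *(b) For constants $c,C>0$, the Gram matrix of the components of degree greater than $\ell'$ lies between $cI$ and $CI$ with probability tending to one.*
- *(c) If $\lambda\asymp q^{-u'}$ with $0<u'\le\gamma'$, then $V(\lambda)=\Theta_{\mathbb P}\big(q^{\lfloor u'\rfloor-\gamma'}+q^{2u'-\gamma'-\lfloor u'\rfloor-1}\big)$.*

The following bounds use the standard series and Assouad arguments, as in Proposition I.1 of Lu et al. (2026).

**Lemma A.2.** *For any design, with constants depending only on $s,R,\sigma,\Phi(1)$:*

- *(a) If an index set $\mathcal J$ satisfies $\sum_{j\in\mathcal J}\phi_j^2\le N$ almost everywhere, and $\lambda_j\le\lambda_0$ for $j\notin\mathcal J$, then $\mathfrak M_s\lesssim N/n+\lambda_0^s$. In particular, $\mathfrak M_s\lesssim n^{-s/(s+1)}$.*
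- *(b) If $N$ eigenvalues are at least $\lambda_0$, then $\mathfrak M_s\gtrsim\min\{N/n,\lambda_0^s\}$.*

*Proof.* (a) Estimate $f_j$ by $n^{-1}\sum_iy_i\phi_j(x_i)$ for $j\in\mathcal J$, and by zero otherwise. The risk is at most $N\,\mathbb Ey^2/n+R\lambda_0^s$, and $\mathbb Ey^2\le\sigma^2+R\Phi(1)^s$. Since $\sum_j\lambda_j\phi_j^2\le\Phi(1)$, we may take $\mathcal J=\{j:\lambda_j>\lambda_0\}$ and $N=\Phi(1)/\lambda_0$. The choice $\lambda_0=n^{-1/(s+1)}$ gives the last claim.

(b) Use Gaussian noise and the targets $a\sum_{j\le N}\omega_j\phi_j$, where $\omega\in\{\pm1\}^N$ and $a^2=\min\{R\lambda_0^s/N,\sigma^2/(16n)\}$. Neighboring sign vectors give Kullback–Leibler divergence at most $1/8$, and hence total variation at most $1/4$. Assouad's lemma bounds the risk below by $3Na^2/8$. ∎

## B Proof of Proposition 4.1

### B.1 Leave-one-out identities

Fix $\nu=n\lambda$. For a finite family $U$ of i.i.d. points of any size, define
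$$
M_U=\mathscr K(U,U)+\nu I,\qquad w_U(x)=M_U^{-1}\mathscr K(U,x),\qquad V_U=\int\|w_U\|^2d\rho<\infty,
$$
$$
\mathscr K_U(x,x')=\mathscr K(x,x')-\mathscr K(x,U)M_U^{-1}\mathscr K(U,x'),\qquad p_U(x)=\mathscr K_U(x,x)+\nu .
$$
Let $\phi(x)=\mathscr K(x,\cdot)$. The vectors $\bar\phi_i=(\phi(x_i),\sqrt\nu e_i)\in\mathcal H\oplus\mathbb R^U$ have Gram matrix $M_U$. The projection of $(\phi(x),0)$ on their span is $\sum_iw_U(x)_i\bar\phi_i$, and $\mathscr K_U$ is the inner product of the residuals. Hence $0\preceq\mathscr K_U\preceq\mathscr K$, and $p_U$ does not increase when points are added.

Let $P=M_U^{-1}$, $i\in U$ and $S=U\setminus i$. Block inversion gives the classical identities (see, e.g., Dubrule, 1983), valid for $j\in S$:
$$
P_{ii}=\frac1{p_S(x_i)},\qquad P_{ij}=-\frac{w_S(x_i)_j}{p_S(x_i)},\qquad P_{jj}=(M_S^{-1})_{jj}+\frac{w_S(x_i)_j^2}{p_S(x_i)},\tag{6}
$$
$$
w_U(x)_i=\frac{\mathscr K_S(x_i,x)}{p_S(x_i)},\qquad w_U(x)_j=w_S(x)_j-w_S(x_i)_j\,w_U(x)_i.\tag{7}
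$$
Put
$$r_i=\|w_{U\setminus i}(x_i)\|^2=\sum_{j\ne i}\frac{P_{ij}^2}{P_{ii}^2},\qquad l_i=\int w_U(x)_i^2\,d\rho(x).$$
Then $\sum_il_i=V_U$, and (7) gives
$$
V_{U\setminus i}\le2V_U+2r_il_i,\qquad V_U\le2V_{U\setminus i}+(1+2r_i)l_i.\tag{8}
$$
Let $\mathsf C_U$ be the correlation matrix with entries $c_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$. Put $\eta_i=\sum_{j\ne i}c_{ij}^2$ and $\Delta_U=\sum_i\eta_i=\|\mathsf C_U-I\|_{\rm HS}^2$. We read $0/0$ as $0$.

**Lemma B.1.** $\mathbb E[\Delta_U/V_U]\le20|U|$.

*Proof.* Let $\xi_i=r_i/V_{U\setminus i}$ and $\Xi=\sum_i\xi_i$. Given $U\setminus i$, the mean of $r_i$ is $V_{U\setminus i}$, so $\mathbb E\,\Xi\le|U|$.

Call $i$ bad if $\xi_il_i>1/4$, and good otherwise. By Cauchy–Schwarz, the number $N$ of bad indices satisfies
$$N\le2\sum_i\sqrt{\xi_il_i}\le2\sqrt{\Xi V_U}.$$
For good $i$, (8) gives $V_{U\setminus i}\le2V_U+V_{U\setminus i}/2$, and so $r_i\le4\xi_iV_U$. Since $c_{ij}^2\le\frac12(P_{ij}^2/P_{ii}^2+P_{ij}^2/P_{jj}^2)$,
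$$A:=\sum_{i\ne j\text{ good}}c_{ij}^2\le\sum_{i\text{ good}}r_i\le4\Xi V_U.$$
The good block of $\mathsf C_U$ thus has norm at most $1+\sqrt A$. For bad $j$, let $v=(c_{ij})_{i\text{ good}}$. Positivity of the Schur complement shows that $vv^\top$ is dominated by the good block, so $\|v\|^2\le1+\sqrt A$. Using also $|c_{ij}|\le1$ and $N\le N^2$,
$$\Delta_U\le A+2N(1+\sqrt A)+N(N-1)\le A+2N\sqrt A+2N^2\le20\,\Xi V_U.\qquad∎$$

### B.2 The change of measure

Write $V=V_X=V(\lambda)$. Let $U=X\cup\{x_0\}$ with an independent $x_0\sim\rho$. Given $X$, the quantities $r_0,l_0,\eta_0,V_U$ are functions of $x_0$.

By exchangeability, $\mathbb E[\eta_0/V_U]\le20$ and $\mathbb E[l_0/V_U]\le1/n$. By Markov's inequality, with probability at least $1-3/\kappa$ the sample $X$ satisfies
$$
\Delta_X\le20\kappa nV,\qquad\int\frac{\eta_0}{V_U}\,d\rho(x_0)\le20\kappa,\qquad\int\frac{l_0}{V_U}\,d\rho(x_0)\le\frac\kappa n.\tag{9}
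$$
Define
$$\mathcal A_0=\{x_0:\ r_0\le\tfrac12,\ l_0\le V_U/4\},\qquad\mathcal A=\mathcal A_0\cap\{\eta_0\le\tfrac12\}.$$
On $\mathcal A_0$, the second inequality in (8) gives $V_U\le4V$. Also $\int r_0\,d\rho=V$. Hence (9) implies
$$
\int_{\mathcal A_0}\eta_0\,d\rho\le80\kappa V,\qquad\int_{\mathcal A_0}l_0\,d\rho\le\frac{4\kappa V}n,\qquad\rho(\mathcal A^c)\le2V+\frac{4\kappa}n+160\kappa V.\tag{10}
$$
Set
$$d\mu=\frac{n\mathbf 1_{\mathcal A}}{p_X}\,d\rho,\qquad D=\int\mathscr K_X(x,x)\,d\mu(x).$$
The measure $\mu$ is finite because $p_X\ge\nu$.

**Proof of (a).** Use $2/\{p_X(x)p_X(x')\}\le p_X(x)^{-2}+p_X(x')^{-2}$, then (7) and (10):
$$
\iint\mathscr K_X^2\,d\mu\,d\mu\le n^2\int_{\mathcal A}\int\frac{\mathscr K_X(x_0,x)^2}{p_X(x_0)^2}\,d\rho(x)\,d\rho(x_0)=n^2\int_{\mathcal A}l_0\,d\rho\le4\kappa nV\le h .
$$
The operator $\mathscr K_X\preceq\mathscr K$ has trace $D$, so (5) gives (a).

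**Proof of (b).** Let $\beta_i=(M_X^{-1})_{ii}$. Define $\mathsf J:\mathbb R^n\to\mathcal H\oplus\mathbb R^n$ by $\mathsf Jv=\sum_i\sqrt{\beta_i}\,v_i\bar\phi_i$, so that $\mathsf J^*\mathsf J=\mathsf C_X^{-1}$.

Let $W$ be spanned by the eigenvectors of $\mathsf C_X$ with eigenvalue below $1/2$. Then $\dim W\le4\Delta_X\le h$, and $\|\mathsf Jv\|^2\le2\|v\|^2$ for $v\perp W$. The projection of $(\phi(x_0),0)$ on the range of $\mathsf J$ is $\mathsf Jv$ with $v_i=w_X(x_0)_i/\sqrt{\beta_i}$. Therefore
$$
\operatorname{dist}\big((\phi(x_0),0),\mathsf JW\big)^2\le\mathscr K_X(x_0,x_0)+2\sum_i\frac{w_X(x_0)_i^2}{\beta_i}.
$$
By (6),
$$\frac{w_X(x_0)_i^2}{\beta_i\,p_X(x_0)}=\frac{c_{0i}^2}{1-c_{0i}^2},$$
and this is at most $2c_{0i}^2$ on $\mathcal A$. Replacing $\mathsf JW$ by its projection on $\mathcal H$ does not increase the distance. Thus (4) and (10) give
$$\operatorname{tail}_{\mathscr K}(h)\le D+4n\int_{\mathcal A}\eta_0\,d\rho\le D+320\kappa nV\le D+h.$$

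**Proof of (c).** Let $X'$ be an independent copy of $X$, and let $Z=X\cup X'$. Let $\pi_i,\pi_i'\in[0,1]$ be the diagonal entries of $I-\nu M_Z^{-1}$ at $x_i,x_i'$. Their total $\Pi$ is at least $\operatorname{df}(\lambda)$, by eigenvalue interlacing. Put $\Pi'=\sum_i\pi_i'$.

Swapping each pair $(x_i,x_i')$ independently with probability $1/2$ preserves the joint law. Under these swaps, $\Pi'$ has mean $\Pi/2$ and variance $\frac14\sum_i(\pi_i-\pi_i')^2\le\Pi/4$. By Chebyshev's inequality, with probability at least $1-1/\kappa$,
$$\Pi'\ge\tfrac12\big(\Pi-\sqrt{\kappa\Pi}\big)\ge\tfrac14(\Pi-\kappa).$$

On the other hand, (6) and the monotonicity of $p_U$ give
$$\pi_i'\le1-\frac{\nu}{p_X(x_i')}=\frac{\mathscr K_X(x_i',x_i')}{p_X(x_i')}\le1 .$$
So $\mathbb E[\Pi'\mid X]\le D+n\rho(\mathcal A^c)$, and $\Pi'$ is at most $\kappa$ times this bound with probability at least $1-1/\kappa$. Together with (10), these estimates give
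$$\operatorname{df}(\lambda)\le4\kappa\,(D+4\kappa+162\kappa nV)+\kappa\le4\kappa(D+h).$$
The total failure probability is at most $5/\kappa$. ∎

## C Growth of tensor powers

### C.1 Proof of Theorem 4.2

Write $\mathcal Z_k=\mathcal F\otimes\mathcal E^{\otimes k}$. By (4), there is a subspace $W_0\subset\mathcal Z_\ell$ of dimension at most $h$ with
$$\int\operatorname{dist}(g\otimes z^{\otimes\ell},W_0)^2\,d\mu=\operatorname{tail}_{B_\ell}(h).$$
Let $P$ be the orthogonal projection on $W_0$, and put $\theta=(2h)^{1/\ell}$. We write $\operatorname{tr}_k$ for the partial trace over the $k$th copy of $\mathcal E$. Partial traces preserve the trace and the order $\preceq$.

**Step 1: Directions of high degree.** For $0\le k\le\ell$, let $\varrho_k=\operatorname{tr}_{k+1}\cdots\operatorname{tr}_\ell P$, an operator on $\mathcal Z_k$. Let $A_k$ be its spectral projection for $[\theta^{\ell-k},\infty)$, and let $Q_k=I-A_k$. Then $A_\ell=P$. Also $A_0=0$, because $\operatorname{tr}\varrho_0\le h<\theta^\ell$.

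For $k<\ell$ we have $A_{k+1}\preceq\theta^{-(\ell-k-1)}\varrho_{k+1}$. Taking a partial trace and compressing by $Q_k$ gives
$$
Q_k(\operatorname{tr}_{k+1}A_{k+1})Q_k\preceq\theta^{-(\ell-k-1)}Q_k\varrho_kQ_k\preceq\theta I.\tag{11}
$$

**Step 2: Operators of small Hilbert–Schmidt norm.** Extend $P,A_k,Q_k$ to $\mathcal Z_{\ell+1}$ by the identity on the remaining factors. For $0\le k<\ell$, let $A'_{k+1}$ be the conjugate of $A_{k+1}$ by the exchange of factors $k+1$ and $\ell+1$. Define
$$D_k=A'_{k+1}Q_kP.$$
Both $P$ and $Q_k$ act as the identity on factor $\ell+1$. Tracing this factor out of $A'_{k+1}$ gives $\operatorname{tr}_{k+1}A_{k+1}$ on $\mathcal Z_k$, tensored with the identity on factors $k+1,\dots,\ell$. By (11),
$$
\|D_k\|_{\rm HS}^2=\operatorname{tr}_{\mathcal Z_{\ell+1}}\big(PQ_kA'_{k+1}Q_kP\big)=\operatorname{tr}_{\mathcal Z_\ell}\big(PQ_k(\operatorname{tr}_{k+1}A_{k+1})Q_kP\big)\le\theta h.\tag{12}
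$$

**Step 3: Symmetric tensors.** Let $\mathcal S\subset\mathcal Z_{\ell+1}$ consist of the tensors that are symmetric in the copies of $\mathcal E$. For $w\in\mathcal S$ we have $\|A_{k+1}w\|=\|A'_{k+1}w\|$. Applying $A'_{k+1}$ to
$$w=A_kw+Q_kPw+Q_k(w-Pw)$$
gives
$$\|A_{k+1}w\|\le\|A_kw\|+\|D_kw\|+\|w-Pw\|.$$
Sum over $k$, using $A_0=0$ and $A_\ell=P$. Since $\|w\|\le\|Pw\|+\|w-Pw\|$,
$$
\|w\|\le(\ell+1)\|w-Pw\|+\sum_{k<\ell}\|D_kw\|,\qquad w\in\mathcal S.\tag{13}
$$

**Step 4: The subspace.** Let $N$ be the compression of $I-P$ to $\mathcal S$. It differs from the identity by an operator of finite rank, and $\langle w,Nw\rangle=\|w-Pw\|^2$. Let $W$ be spanned by its eigenvectors with eigenvalue at most $1/\{4(\ell+1)^2\}$.

For a unit vector $w\in W$, (13) gives $\sum_k\|D_kw\|\ge1/2$, and so $\sum_k\|D_kw\|^2\ge1/(4\ell)$. Sum over an orthonormal basis of $W$ and use (12) to obtain
$$\dim W\le4\ell^2\theta h\le8\ell^2h^{1+1/\ell}.$$
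Finally, $w=g\otimes z^{\otimes(\ell+1)}$ lies in $\mathcal S$, so
$$\operatorname{dist}(w,W)^2\le4(\ell+1)^2\langle w,Nw\rangle=4(\ell+1)^2\|z\|^2\operatorname{dist}(g\otimes z^{\otimes\ell},W_0)^2.$$
Integrating and applying (4) completes the proof. ∎

### C.2 Proof of Proposition 4.3

Let $T_k$ be the operator with kernel $\langle x,x'\rangle^k$, so that $\mathscr K=\sum_ka_kT_k$. Put
$$H=8L^2G_L(h),\qquad C_L=4(L+1)^2,\qquad\tau=\operatorname{tail}_{\mathscr K}(h),\qquad e=\tau-\operatorname{tail}_{\mathscr K}(h+H).$$
Since $h+H\le9L^2G_L(h)$, it suffices to prove $e\ge\varepsilon_0\tau$. We may assume $\tau>0$.

Let $Q$ be the projection on the orthogonal complement of the first $\lfloor h\rfloor$ eigenfunctions of $\mathscr K$. The $\lfloor H\rfloor$ largest eigenvalues of $Q\mathscr KQ$ sum to at most $e$. So for every $B$ with $0\preceq B\preceq\mathscr K$,
$$
\operatorname{tail}_B(h)\le\operatorname{tr}(QBQ)\le e+\operatorname{tail}_B(H).\tag{14}
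$$
Put $\tau_k=a_k\operatorname{tr}(QT_kQ)$. Then $\sum_k\tau_k=\tau$.

**Low degrees.** For every $k\ge0$,
$$\operatorname{tail}_{T_{k+1}}(H)\le C_L\operatorname{tail}_{T_k}(h).\tag{15}$$
There are three cases.

- If $H\ge d^{k+1}$, the left side is zero. This always happens for $k=0$.
- If $1\le k<L$ and $H<d^{k+1}$, the definition of $G_L$ gives $H\ge8k^2h^{1+1/k}$. Apply Theorem 4.2 with $\ell=k$, $g=1$ and $z=x$.
- If $k\ge L$, apply Theorem 4.2 with $\ell=L$, $g=x^{\otimes(k-L)}$ and $z=x$.

Since $T_0$ has rank at most one, (14) and (15) give
$$\tau_0\le e,\qquad\tau_{k+1}\le e+C_L\frac{a_{k+1}}{a_k}\tau_k.\tag{16}$$

**High degrees.** Choose $r<1$ and $k_0$ with $a_{k+1}\le ra_k$ for $k\ge k_0$. Choose an integer $j\ge1$ with $C_Lr^j\le1/2$, and put $M=\max\{k_0,jL\}$. Apply Theorem 4.2 with
$$\ell=L,\qquad z=x^{\otimes j},\qquad g=\bigoplus_{k\ge M}\sqrt{a_k}\,x^{\otimes(k-jL)}.$$
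Its constants do not depend on $j$. Here $B_L=\sum_{k\ge M}a_kT_k\preceq\mathscr K$ and $B_{L+1}=\sum_{k\ge M}a_kT_{k+j}$. Moreover $\sum_{k\ge M+j}a_kT_k\preceq r^jB_{L+1}$. By (14),
$$\sum_{k\ge M+j}\tau_k\le e+r^j\operatorname{tail}_{B_{L+1}}(H)\le e+r^jC_L\operatorname{tail}_{B_L}(h)\le e+\tau/2 .$$

By (16), $\sum_{k<M+j}\tau_k\le Ce$ with $C=C(\Phi,L)$. Adding the two bounds gives $\tau\le2(C+1)e$. ∎

## D Variance

### D.1 Proof of Theorem 3.1

Put $\kappa=12/\delta$. Take $m_0\ge16/\delta$ so large that
$$(\sqrt2+\sqrt\kappa)\sqrt{\Phi(1)/(a_0m_0)}\le1/2.$$

**Step 1: Reduction to one deterministic $\lambda$.** Fix $\lambda>0$, and let $\operatorname{df}_{-i}=\operatorname{tr}(I-\nu M_{X\setminus i}^{-1})$. Interlacing and (6), with $U=X$, give
$$0\le\operatorname{df}(\lambda)-\operatorname{df}_{-i}=1-\nu P_{ii}(1+r_i)\le1-\nu P_{ii}\le1 .$$
The numbers $1-\nu P_{ii}$ sum to $\operatorname{df}(\lambda)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore yields
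$$\operatorname{Var}\operatorname{df}(\lambda)\le\mathbb E\sum_i\{\operatorname{df}(\lambda)-\operatorname{df}_{-i}\}^2\le\mathbb E\operatorname{df}(\lambda).$$
By bounded convergence, this also holds at $\lambda=0$.

If $\mathbb E\operatorname{df}(0)\le m/2$, then $\mathbb P\{\operatorname{df}(0)\ge m\}\le2/m\le\delta$, and there is nothing more to prove. Otherwise, continuity gives a deterministic $\lambda_*>0$ with $\mathbb E\operatorname{df}(\lambda_*)=m/2$. Since $\operatorname{df}(\lambda)\le\Phi(1)/\lambda$, we have $\lambda_*\le2\Phi(1)/m$. With probability at least $1-8/m$,
$$m/4\le\operatorname{df}(\lambda_*)<m .$$
On this event, every $\lambda$ with $\operatorname{df}(\lambda)\ge m$ satisfies $\lambda<\lambda_*$, and so $V(\lambda)\ge V(\lambda_*)$. By (2), it remains to prove $nV(\lambda_*)\gtrsim F_d(m)$.

**Step 2: The constant function.** Let $f=\mathbf 1^\top w_X(\cdot)$ be the ridge fit to the responses $y_i=1$ at $\lambda_*$. The constant function $1$ has squared $\mathcal H$-norm at most $1/a_0$. Comparing $f$ with it in the ridge objective gives
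$$\frac1n\sum_i\{f(x_i)-1\}^2+\lambda_*\|f\|_{\mathcal H}^2\le\frac{\lambda_*}{a_0}.$$
With probability at least $1-1/\kappa$, we have $\|n^{-1}\sum_i\phi(x_i)-\mathbb E\phi(x)\|_{\mathcal H}^2\le\kappa\Phi(1)/n$. Then
$$\int f\,d\rho\ge1-\sqrt{\lambda_*/a_0}-\sqrt{\kappa\Phi(1)/(a_0n)}\ge\tfrac12 .$$
Since $f^2\le n\|w_X\|^2$, it follows that $nV(\lambda_*)\ge1/4$.

**Step 3: Combining the spectral bounds.** Apply Proposition 4.1 at $\lambda_*$. By Step 2, $h\le1600\kappa\,nV(\lambda_*)$. Proposition 4.3 holds for every finite measure, so it applies to the random measure $\mu$. With (a) and (b), it gives
$$D-3L\sqrt{hG_L(h)}\le(1-\varepsilon_0)(D+h).$$
As $h\le G_L(h)$, we obtain $\varepsilon_0(D+h)\le4L\sqrt{hG_L(h)}$. By (c) and Step 1,
$$m^2\le C\,h\,G_L(h),\qquad C=C(\Phi,L,\delta)\ge1 .$$
Consider the term that attains the maximum in $G_L(h)$.

- If it is $d$, then $Ch\ge\max\{1,m^2/d\}$.
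- If it is the term with index $1\le\ell<L$, then $Ch\ge\max\{m^{2\ell/(2\ell+1)},m^2/d^{\ell+1}\}$.
- If it is $h^{1+1/L}$, then $Ch\ge m^{2L/(2L+1)}\ge m^2/d^{L+1}$, where the last inequality uses $m\le d^L$.

In each case $Ch\ge F_d(m)$. The total failure probability is at most $8/m+6/\kappa\le\delta$. ∎

### D.2 Proof of Proposition 3.2

Let $\ell$ attain the maximum in $\zeta^\sharp(u)$. Then $u<\ell+1$, since $\zeta^\sharp(u)>0$. Put $\alpha=\min\{1,u/(\ell+\frac12)\}$, and take the uniform distribution on $\mathbb S^{q-1}\subset\mathbb S^{d-1}$ with $q=\lfloor d^\alpha\rfloor$.

Lemma A.1 applies with $\gamma'=\gamma/\alpha$ and $u'=u/\alpha\in[\ell+\frac12,\ell+1)$. The second term in part (c) dominates, so $V(\lambda)=\Theta_{d,\mathbb P}(d^{2u-\gamma-\alpha(\ell+1)})$. Since
$$\alpha(\ell+1)-u=\min\Big\{\ell+1-u,\ \frac{u}{2\ell+1}\Big\}=\zeta^\sharp(u),$$
the claim about the variance follows from (2). By part (b), $K\succeq cI$ with probability tending to one. On this event $cn/(c+n\lambda)\le\operatorname{df}(\lambda)\le\Phi(1)/\lambda$, and both bounds have order $d^u$. ∎

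## E Proof of Theorem 3.3

### E.1 Proof of (i)

Fix an integer $L>\gamma$. For an admissible sequence, $\operatorname{df}(0)=n$ with probability tending to one. Theorem 3.1 with $m=n$ then gives $\operatorname{var}(\hat f_0)=\Omega_{d,\mathbb P}(d^{-\zeta})$.

The condition $s>\Gamma^\sharp(\gamma)$ is equivalent to
$$\varepsilon:=\frac14\Big(\frac{\gamma s}{s+1}-\zeta\Big)>0 .$$
Apply Theorem 3.1 with $m=d^{\gamma-\varepsilon}$. The function $\zeta^\sharp$ is $1$-Lipschitz. So, simultaneously for all $\lambda$ with $\operatorname{df}(\lambda)\ge m$, the variance is $\Omega_{d,\mathbb P}(d^{-\zeta-2\varepsilon})$. Lemma A.2(a) gives $\mathfrak M_s(\rho_d)\lesssim d^{-\zeta-4\varepsilon}$. The ratio is $\Omega_{d,\mathbb P}(d^{2\varepsilon})$, and hence exceeds $d^\varepsilon$ with probability tending to one. ∎

### E.2 Proof of (ii)

**The spectrum.** Under (3),
$$\mathscr K(x,x')=\Phi_0(\langle z,z'\rangle)+\mathbf 1\{J=J'\}\,\Phi_1(\langle z,z'\rangle),$$
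where $\Phi_0(t)=\Phi(t/2)$ and $\Phi_1(t)=\Phi((1+t)/2)-\Phi(t/2)$. Both are power series with positive coefficients and radius of convergence greater than one. We have $n\asymp q^{\gamma'}$ with $\gamma'=\gamma(\ell+1)/(\gamma+\zeta)$. Since $\zeta>0$ and $\ell\zeta<\gamma$, we get $\ell<\gamma'<\ell+1$. Thus Lemma A.1 applies to $\Phi_0$ and $\Phi_1$ with $\ell'=\ell$. Denote their eigenvalues by $\mu_k^0$ and $\mu_k^1$.

On $\mathbb R^b\otimes\mathcal Y_k$, the operator $\mathscr K$ has eigenvalue $\mu_k^0+\mu_k^1/b$ on the functions that do not depend on $J$. It has eigenvalue $\mu_k^1/b$ on their orthogonal complement. Call the sum of these spaces over $k\le\ell$ the head, and the rest the tail. Write $\mathscr K=\mathscr K_{\le}+\mathscr K_{>}$ accordingly.

Let $h$ be the dimension of the head, and let $H=q^{\ell+1}$. Then
$$h\asymp bq^\ell\asymp d^{\gamma-\zeta},\qquad H\asymp d^{\gamma+\zeta},\qquad h/n\asymp n/H\asymp d^{-\zeta}.$$
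All head eigenvalues are $\gtrsim1/h$. All tail eigenvalues are $\lesssim1/H$, and at least a constant multiple of $H$ of them are $\gtrsim1/H$. By the addition formula, the squares of an orthonormal basis of the head sum to $h$ at every point.

**The minimax risk.** Lemma A.2 gives
$$\min\{h/n,h^{-s}\}+H^{-s}\lesssim\mathfrak M_s(\rho_d^\sharp)\lesssim h/n+H^{-s}.$$
The condition $s\le\Gamma^\sharp(\gamma)$ says that $s(\gamma-\zeta)\le\zeta$, that is, $h/n\lesssim h^{-s}$. In this range the two sides agree, which proves the stated order of $\mathfrak M_s$.

**The interpolation operator.** Let $\Psi\in\mathbb R^{n\times h}$ hold the values of the head eigenfunctions at the sample. Its rows are isotropic with squared norm $h$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\Psi^\top\Psi\succeq\frac n2I$ with probability at least $1-he^{-n/(8h)}$.

The matrix $K_>=\mathscr K_>(X,X)$ is the tail Gram matrix of $\Phi_0$, plus the cluster-wise diagonal blocks of the tail Gram matrix of $\Phi_1$. By Lemma A.1(b), with probability tending to one,
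$$\Psi^\top\Psi\succeq\tfrac n2I,\qquad cI\preceq K_>\preceq CI.$$
We work on this event. For every $\alpha\in\mathbb R^n$,
$$\|\mathscr K_>(\cdot,X)\alpha\|_{L^2}^2\lesssim H^{-1}\alpha^\top K_>\alpha\lesssim H^{-1}\|\alpha\|^2.\tag{17}$$

Let $\mathcal Iy=\mathscr K(\cdot,X)K^{-1}y$, a map from $\mathbb R^n$ to $L^2(\rho_d^\sharp)$. The vector $\alpha=K^{-1}y$ satisfies $\|\alpha\|\lesssim\|y\|$. By (17), the tail part of $\mathcal Iy$ has squared norm $\lesssim\|y\|^2/H$. The head part takes the values $y-K_>\alpha$ on the sample, so its squared norm is at most $\frac2n\|y-K_>\alpha\|^2\lesssim\|y\|^2/n$. The head and tail parts of $\mathcal I$ have ranks at most $h$ and $n$. Hence
$$\|\mathcal I\|_{\rm op}^2\lesssim\frac1n,\qquad\|\mathcal I\|_{\rm HS}^2\lesssim\frac hn+\frac nH\asymp d^{-\zeta}.\tag{18}$$

**Variance.** We have $\hat f_\lambda=\mathcal IS_\lambda Y$, where $S_\lambda=(K/n)\varphi_\lambda(K/n)$ and $S_0=I$. Assumption 3 gives $0\preceq S_\lambda\preceq I$ and $\|(I-S_\lambda)K\|_{\rm op}\le C_3n\lambda$. By (18),
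$$\operatorname{var}(\hat f_\lambda)=\sigma^2\|\mathcal IS_\lambda\|_{\rm HS}^2\lesssim d^{-\zeta}\qquad\text{for all }\lambda.$$
At $\lambda=0$, part (i) supplies the matching lower bound.

**Bias.** Split $f_\star=f_\le+f_>$ into its head and tail parts. Then $\|f_>\|_{L^2}^2\lesssim H^{-s}$, and Markov's inequality gives $\|f_>(X)\|^2=O_{d,\mathbb P}(nH^{-s})$. By (18),
$$\sup_\lambda\|\mathcal IS_\lambda f_>(X)-f_>\|_{L^2}^2=O_{d,\mathbb P}(H^{-s}).$$

Let $\vartheta$ be the coefficient vector of $f_\le$, so that $\|\vartheta\|\lesssim1$. Let $\Sigma$ be the diagonal matrix of head eigenvalues, and put $\alpha=\Psi(\Psi^\top\Psi)^{-1}\Sigma^{-1}\vartheta$. Then $f_\le=\mathscr K_\le(\cdot,X)\alpha$ and $\|\alpha\|^2\lesssim h^2/n$. Since $f_\le(X)=K\alpha-K_>\alpha$,
$$f_\le-\mathcal IS_\lambda f_\le(X)=\mathcal I\big\{(I-S_\lambda)K\alpha+S_\lambda K_>\alpha\big\}-\mathscr K_>(\cdot,X)\alpha .$$
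By (17) and (18), the squared norm of this function is $\lesssim(\lambda^2+n^{-2})h^2$.

Collecting the terms, we obtain, uniformly in $\lambda$,
$$\mathcal R(\lambda;X)=O_{d,\mathbb P}\big(d^{-\zeta}+H^{-s}+\lambda^2h^2\big).$$
For $\lambda\le d^{-\gamma+\zeta/2}$, the last term is $O(d^{-\zeta})$. ∎

## F Proof of Proposition 4.4

Let $\chi_M(t)=\{(1+t)/2\}^M$. On the circle, the reproducing kernel Hilbert space of $\chi_M$ is the space $\mathcal T_M$ of trigonometric polynomials of degree at most $M$. Its Gram matrix at $n\le2M+1$ distinct points is invertible.

Start from $M_1=1$ and $\Phi^{(1)}=\chi_1$. We choose $\Phi^{(i+1)}=\Phi^{(i)}+\varepsilon_i\chi_{M_{i+1}}$, with $M_{i+1}>M_i$ and $\varepsilon_i>0$, as follows.

By the law of large numbers, least squares on $\mathcal T_{M_i}$ has variance $\sigma^2(2M_i+1+o(1))/n$ almost surely. Choose $n_i>\max\{i,2M_i+1\}$ such that this variance is below $\sigma^2(\log n_i)/n_i$ with probability greater than $1-1/i$.

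Fix $n_i$ distinct points and $M\ge n_i$, and let $\psi$ be a finite-dimensional feature map of $\Phi^{(i)}$. The interpolation weights $w(x)$ for the kernel $\Phi^{(i)}+\varepsilon\chi_M$ minimize
$$\varepsilon^{-1}\Big\|\psi(x)-\sum_jw_j\psi(x_j)\Big\|^2+w^\top\chi_M(X,X)w-2w^\top\chi_M(X,x).$$
As $\varepsilon\to0$, they converge to the minimizer of the last two terms subject to $\sum_jw_j\psi(x_j)=\psi(x)$. The convergence is uniform in $x$, because the weights are linear in the bounded vector $(\psi(x),\chi_M(X,x))$.

Now let $M\to\infty$. Then $\chi_M(X,X)\to I$, and $\chi_M(X,x)\to0$ boundedly for $x\notin X$. The limiting weights therefore converge in $L^2(\rho)$ to the minimum-norm solution of the constraint. That solution is the vector of least squares weights on $\mathcal T_{M_i}$.

By Fatou's lemma, we can choose $M_{i+1}$ such that, for all small $\varepsilon_i$, the kernel $\Phi^{(i+1)}$ satisfies
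$$\mathbb P\{V(0)<(\log n_i)/n_i\}>1-1/i\qquad\text{at sample size }n_i.\tag{19}$$
For fixed distinct points, $V(0)$ is continuous at $\Phi^{(i+1)}$ in the supremum norm on $[-1,1]$. So there is $\delta_i>0$ such that (19) holds for every kernel within distance $\delta_i$ of $\Phi^{(i+1)}$.

At each stage, also require
$$\varepsilon_i\le2^{-i}\min\{\delta_1,\dots,\delta_{i-1},\,i^{-M_{i+1}}\}.$$
Then $\Phi=\lim_i\Phi^{(i)}$ is entire, all its coefficients are positive, and it satisfies (19) for every $i$. ∎
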